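# WHEN EVERY WITNESS FAILS: THE SAMPLE COMPLEXITY OF WHITENED WITNESS AGGREGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An aggregated two-sample test is usually justified by showing that it keeps up with its best constituent. We ask how far it can outperform all of them. We study covariance-whitened aggregation of $m$ kernel or energy-distance witnesses, with bandwidths on the scale of the median distance, as the dimension $d$ grows. Suppose two distributions differ on a subspace of fixed dimension, and their moments first differ at order $k$. Each witness then needs order $d^{k-1/2}$ observations, and no monotone combination of their p-values does better. We determine the sample complexity of the whitened test for every $m$ and $k$. Its exponent is the $m$th largest entry of an explicit list, and it falls to $k/2$ at $m=k$. We also show that two witnesses attain the minimax rates for Gaussian mean and covariance shifts. Four witnesses detect a kurtosis change in all coordinates with an arbitrarily slowly growing sample, while each alone needs at least order $d^{3/2}$ observations. The usual critical values remain valid, although the witnesses become perfectly correlated.

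## 1 INTRODUCTION

Nonparametric two-sample tests are routinely applied to data with hundreds of coordinates. Two standard choices are maximum mean discrepancy (MMD) (Gretton et al., 2012) and energy distance (ED) (Székely & Rizzo, 2004). In high dimension both behave much like a comparison of means, and they need very large samples to see a difference in higher moments (Zhu & Shao, 2021; Yan & Zhang, 2023).

One response is to combine several tests. Anonymous (2026) learns several witness functions on half of the data, evaluates their mean differences on the other half, and whitens the resulting vector. Its largest absolute coordinate gives the Max-Cov test, and its squared length gives the Hotelling test. Max-Cov is proved to be consistent when some witness is strong enough by itself.

The experiments in that paper show more than this guarantee explains. In Model B of its Table 3, at sparsity parameter $0.5$, the best constituent has power $0.370$, while Max-Cov has $0.843$ and Hotelling has $0.923$. This raises a question: *can a whitened aggregate succeed when every constituent is powerless, and how many observations does each additional witness save?*

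The answer comes from witnesses that look redundant. In high dimension, all witnesses built from a smooth function of Euclidean distance on the median scale expand in the same sequence of random functions. Each term is damped by $d^{-1/2}$ relative to the one before. A difference in $k$th moments first contributes to the signal in the $k$th term, and the earlier terms add only noise. Whitening can cancel $m-1$ of these terms. The best terms to cancel are not always the first ones, so the saving is irregular in $m$, as Table 1 shows.

Table 1: The whitened tests are consistent if and only if $n/d^{e}\to\infty$. Entries give $e$ for $m$ Gaussian bandwidths, when the distributions differ along one direction and first differ in moment $k$ (Theorem 4).

| | $m=1$ | $m=2$ | $m=3$ | $m=4$ | $m=5$ | $m\ge6$ |
|---|---|---|---|---|---|---|
| $k=2$ | 3/2 | 1 | 1 | 1 | 1 | 1 |
| $k=3$ | 5/2 | 2 | 3/2 | 3/2 | 3/2 | 3/2 |
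| $k=4$ | 7/2 | 3 | 3 | 2 | 2 | 2 |
| $k=5$ | 9/2 | 4 | 4 | 3 | 5/2 | 5/2 |
| $k=6$ | 11/2 | 5 | 5 | 9/2 | 4 | 3 |

The paper makes four contributions.

- **Validity under collinearity.** The Gaussian and chi-squared critical values remain correct when the witness correlation matrix tends to rank one. The assumptions of Anonymous (2026) exclude this case.
- **A polynomial separation.** Against alternatives of order $k$, whitening saves a factor $d^{(k-1)/2}$ in sample size over every constituent and every monotone combination of their p-values.
- **Exact sample complexity.** For low-dimensional differences, we give a necessary and sufficient condition for consistency with any number of witnesses.
- **Optimal rates from suboptimal witnesses.** One MMD witness and one ED witness can together attain the minimax rate for covariance testing, which each misses by a factor $\sqrt d$.

## 2 PRELIMINARIES

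Let $X\sim P$ and $Y\sim Q$ take values in $\mathbb R^d$. We observe $2n$ independent draws from each law and test $H_0:P=Q$. Each sample is split into a fitting half and a testing half. The fitting halves have empirical measures $\hat P$ and $\hat Q$.

Limits are taken as $d\to\infty$, with $n$ depending on $d$. The number of witnesses $m$ and the level $\alpha\in(0,1)$ are fixed. A test is *consistent* if its rejection probability tends to one.

**Radial witnesses.** Let $\hat\tau$ be the squared median pairwise distance in the pooled fitting sample. For fixed functions $\psi_1,\dots,\psi_m$, put

$$\hat f_j(z)=\int\psi_j\big(\|z-x\|^2/\hat\tau\big)\,d(\hat P-\hat Q)(x).$$

Gaussian MMD corresponds to $\psi(t)=e^{-\gamma t}$ with $\gamma>0$. ED corresponds to $\psi(t)=-t^{\beta/2}$ with $0<\beta<2$. Our results also hold if each witness is shifted, or multiplied by a positive factor, using the fitting data.

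**Whitened tests.** Let $\hat S$ be the difference between the two testing-sample means of $(\hat f_1,\dots,\hat f_m)^\top$. Let $\hat\Sigma$ be the average of the two sample covariance matrices, each with divisor $n$. The Max-Cov and Hotelling statistics are

$$T=\sqrt{n/2}\,\|\hat\Sigma^{-1/2}\hat S\|_\infty,\qquad T'=(n/2)\,\hat S^\top\hat\Sigma^{-1}\hat S .$$

They are compared with the $1-\alpha$ quantiles of $\|G\|_\infty$ and $\|G\|^2$, where $G\sim N(0,I_m)$. We reject if $\hat\Sigma$ is singular, whereas Anonymous (2026) uses a pseudoinverse. This event has vanishing probability in the settings of Theorems 1 and 4.

**Monotone rules.** The individual statistics are $Z_j=\sqrt{n/2}\,\hat S_j/\hat\Sigma_{jj}^{1/2}$. A *monotone rule* rejects when $(Z_1,\dots,Z_m)$ lies in a nonrandom Borel set that is closed under increasing any coordinate. The set may depend on $n$ and $d$. Examples are each individual one-sided test, the maximum of the $Z_j$, and the Bonferroni, Fisher, Stouffer and Cauchy combinations.

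## 3 METHODOLOGY

The tests are those of Section 2. This section introduces the quantities that determine their power.

### 3.1 A COMMON EXPANSION OF THE WITNESSES

Let $X'$ be an independent copy of $X$. Define

$$\tau=\mathbb E\|X-X'\|^2,\qquad \epsilon=d^{-1/2},\qquad w(z,x)=\epsilon\,(\|z-x\|^2-\tau).$$

For a function $f$, held fixed if it depends on the fitting data, write $\Delta(f)=\mathbb Ef(X)-\mathbb Ef(Y)$ and

$$N_p(f)=\Big\{\tfrac12\mathbb E|f(X)-\mathbb Ef(X)|^p+\tfrac12\mathbb E|f(Y)-\mathbb Ef(Y)|^p\Big\}^{1/p}.$$

For $l\ge1$, the kernel $w^l$ has a fitted witness, a population witness and a signal:

$$g_l(z)=\int w(z,x)^l\,d(\hat P-\hat Q)(x),\qquad h_l(z)=\int w(z,x)^l\,d(P-Q)(x),\qquad \sigma_l=\Delta(h_l).$$

For $a\in\mathbb R^m$, put $\hat f_a=\sum_ja_j\hat f_j$ and $\psi_a=\sum_ja_j\psi_j$. With $t_0=\tau/\hat\tau$ and $\hat\epsilon=\sqrt d/\hat\tau$, we have $\|z-x\|^2/\hat\tau=t_0+\hat\epsilon\,w(z,x)$. Taylor expansion to order $L$ gives

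$$\hat f_a=\sum_{l=1}^Lb_l(a)\,g_l+\rho_a,\qquad b_l(a)=\frac{\hat\epsilon^{\,l}\,\psi_a^{(l)}(t_0)}{l!},\tag{1}$$

where $\rho_a$ is the remainder.

### 3.2 WHAT WHITENING CAN CANCEL

When $\hat\Sigma$ is invertible,

$$mT^2\ \ge\ T'=\max_{a\ne0}\frac{(n/2)(a^\top\hat S)^2}{a^\top\hat\Sigma a}\ \ge\ T^2 .\tag{2}$$

Both tests therefore benefit from the best signed combination of witnesses. The available combinations are described by the matrix

$$J=\big(\psi_j^{(l)}(1)\big)_{l\ge1,\ 1\le j\le m}.$$

We say that the witnesses *isolate order $k$* if row $k$ of $J$ is not in the span of the earlier rows. For $m$ distinct Gaussian bandwidths, $J_{lj}=(-\gamma_j)^le^{-\gamma_j}$. Any $m$ rows are then linearly independent by Descartes' rule of signs, so every order $k\le m$ is isolated.

We say that an alternative has *order $k$ and strength $\theta=\theta_d>0$* if, for every fixed $l$ and some $c>0$,

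$$N_4(h_l)=O(\theta),\qquad \sigma_l=O(\theta^2),\qquad \sigma_l=o(\theta^2)\ \text{ if }l<k,\qquad |\sigma_k|\ge c\,\theta^2 .\tag{3}$$

Theorem 4 and Section 5 identify $k$ and $\theta$ in concrete models.

## 4 THEORETICAL RESULTS

Assumption 1 says that interpoint distances concentrate and that $P$ contains many independent coordinates. Assumption 2 covers any collection of distinct Gaussian and ED witnesses. Constants never depend on $d$.

**Assumption 1.** *We have $n\to\infty$, $n\le d^A$ for a constant $A$, and $\tau\asymp d$. For independent $Z,Z'$ with laws in $\{P,Q\}$, each moment of $w(Z,Z')$ is bounded. In some orthonormal basis, at least $d/2$ coordinates of $X$ are mutually independent and independent of the rest. Their variances are bounded away from zero, and their fourth central moments are bounded.*

**Assumption 2.** *Each $\psi_j$ is smooth on $(0,\infty)$, with $\psi_j'(1)<0$ and $|\psi_j(t)|\le C(1+t)$ for $t\ge0$. The matrix $J$ has rank $m$.*

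**Theorem 1** (Null distribution)**.** *Under Assumptions 1 and 2 and $H_0$, we have $\sqrt{n/2}\,\hat\Sigma^{-1/2}\hat S\xrightarrow{d}N(0,I_m)$. Both whitened tests therefore have asymptotic size $\alpha$.*

The next two theorems compare whitening with monotone aggregation of the same witnesses.

**Theorem 2** (Power guarantee)**.** *Let Assumptions 1 and 2 hold, and let the alternative have order $k$ and strength $\theta$. If the witnesses isolate order $k$ and $n\theta^2\to\infty$, both whitened tests are consistent.*

**Theorem 3** (Failure of monotone aggregation)**.** *Let Assumptions 1 and 2 hold. Let the alternative have order $k$ and strength $\theta$, and suppose that $P$ and $Q$ share all moments of order below $k$. If*

$$n\theta^2=o\big(d^{(k-1)/2}\big),$$

*then $Z_1\xrightarrow{d}N(0,1)$, each $Z_j-Z_1\xrightarrow{P}0$, and all sample correlations between witnesses tend to one in probability. The same conclusions hold under $H_0$. For every monotone rule, the rejection probabilities under $(P,Q)$ and $(P,P)$ differ by $o(1)$.*

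**Remark 1.** The gain is carried by the vanishing eigenvalues of the correlation matrix. Replace $\hat\Sigma$ in $T'$ by $\hat\Sigma+\lambda\operatorname{diag}(\hat\Sigma)$, for any fixed $\lambda>0$. In the regime of Theorem 3, the new statistic has the same limit under both hypotheses.

With fewer than $k$ witnesses, Theorem 2 generally does not apply. We settle this case in the following model.

**Assumption 3.** *In some orthonormal basis, $X\overset{d}{=}(U,\xi)$ and $Y\overset{d}{=}(V,\xi)$, with $\xi$ independent of $U$ and $V$. The laws $P_0$ of $U$ and $Q_0$ of $V$ are fixed laws on $\mathbb R^r$ with all moments finite, and $P_0$ has a density. Their moments first differ at a finite order $k$. The coordinates of $\xi$ are independent and symmetric about zero. Each of their moments is uniformly bounded, and $\operatorname{Var}(\xi_i)$ and $\operatorname{Var}(\xi_i^2)$ are bounded away from zero.*

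Consider the polynomials

$$p_i(u)=\mathbb E\|u-U\|^{2i}-\mathbb E\|u-V\|^{2i}.$$

Let $\iota$ be the first index with $p_\iota\not\equiv0$. Set $\nu=\iota+1$ if $p_\iota$ is constant, and $\nu=\iota$ otherwise. For $1\le l\le k$, define

$$e_l=\begin{cases}k-l/2,&l<\nu,\\ \max\{k-l/2,\ 2k-l-\iota\},&l\ge\nu.\end{cases}\tag{4}$$

Let $e_{(1)}\ge\dots\ge e_{(k)}$ be these numbers in decreasing order.

**Theorem 4** (Exact sample complexity)**.** *Let Assumptions 2 and 3 hold, with $n\to\infty$ and $n\le d^A$. Then Assumption 1 holds, and the alternative has order $k$ and strength $d^{-k/4}$. Put $m'=\min(m,k)$.*

*(a) Suppose that any $m'$ of the first $k$ rows of $J$ are linearly independent, as is the case for distinct Gaussian bandwidths. Then each whitened test is consistent if and only if*

$$n/d^{\,e_{(m')}}\to\infty .$$

*(b) Without this condition on $J$, consistency still requires $n/d^{k/2}\to\infty$.*

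The list always begins with $e_{(1)}=k-1/2$ and ends with $e_{(k)}=k/2$. When $r=1$, the polynomial $p_i$ has degree exactly $2i-k$ for $2i\ge k$. Hence $\iota=\lceil k/2\rceil$ and $\nu=\lfloor k/2\rfloor+1$, which gives Table 1.

The two expressions in (4) come from two sources of noise: the fitting error $g_l-h_l$, and the variance of the population witness $h_l$. The second causes the plateaus in Table 1. Against a kurtosis difference along one direction, a third bandwidth does not improve the rate, while a fourth saves a factor $d$.

## 5 APPLICATIONS

### 5.1 Mean and covariance shifts

**Corollary 1.** *Let $P=N(\mu_P,\Sigma_P)$ and $Q=N(\mu_Q,\Sigma_Q)$, with eigenvalues bounded away from zero and infinity. Put $\mu=\mu_P-\mu_Q$ and $D=\Sigma_P-\Sigma_Q$, and suppose that*

$$\theta^2=\frac{\|\mu\|^2}{\sqrt d}+\frac{\|D\|_{\mathrm F}^2+(\operatorname{tr}D)^2}{d}$$

*is positive and bounded. Let Assumption 2 hold, with the first two rows of $J$ linearly independent, and let $n\to\infty$ with $n\le d^A$.*

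*Both whitened tests are consistent if $n\theta^2\to\infty$. If $\mu=0$ and $n\theta^2=o(\sqrt d)$, the power of every monotone rule equals its size up to $o(1)$.*

Even when $Q=N(0,I_d)$ is known, the minimax separations are $\|\mu\|^2\asymp\sqrt d/n$ (Baraud, 2002) and, for bounded $d/n$, $\|D\|_{\mathrm F}^2\asymp d/n$ (Cai & Ma, 2013). Two witnesses attain both rates with a single test.

For one Gaussian and one ED witness, the condition on $J$ is $\gamma\ne1-\beta/2$. It holds for eight of the nine pairs in the grids of Anonymous (2026), and the corollary covers Models A–C of that paper. It thus gives a mechanism for the reported gains, although the other witnesses in those experiments may also contribute.

The remaining pair is the customary one, $\gamma=1/2$ and $\beta=1$. Both kernels have $\psi''(1)/\psi'(1)=-1/2$, while $\psi'''(1)/\psi'(1)$ equals $1/4$ and $3/4$, respectively. This pair therefore isolates order three. Under Assumption 3 with $k=3$, Theorems 2 and 4 show that it has sample complexity $d^{3/2}$, against $d^{5/2}$ for either member.

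### 5.2 Changes of marginal shape

**Corollary 2.** *Let $P_0,Q_0$ be fixed nondegenerate laws on $\mathbb R$ with all moments finite, whose moments first differ at an even order $k\ge4$. Let $P=P_0^{\otimes d}$ and $Q=Q_0^{\otimes s}\otimes P_0^{\otimes(d-s)}$, where $1\le s\le d$. Let Assumption 2 hold with order $k$ isolated, and let $n\to\infty$ with $n\le d^A$.*

*Both whitened tests are consistent if $ns^2/d^{k/2}\to\infty$. If $ns^2=o(d^{k-1/2})$, the power of every monotone rule equals its size up to $o(1)$.*

For $s=d$, the range $n=o(d^{k-5/2})$ agrees with the range of trivial power that Yan & Zhang (2023, Corollary 3) found for the full-sample, single-kernel statistic. When $k=4$, this range is $n=o(d^{3/2})$. Four whitened Gaussian witnesses are consistent however slowly $n$ grows.

## 6 CONCLUSION

Whitening can turn witnesses that are individually powerless into a consistent test, and the saving is a power of the dimension. Near-perfect correlation is therefore not a sufficient reason to discard a witness. Our lower bounds concern a fixed number of radial witnesses on the median scale. They do not cover much narrower bandwidths, kernel Fisher discriminants or learned projections. All results are asymptotic, and we ran no simulations.

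## A Additional Related Work

**Single kernels in high dimension.** Expanding a kernel around the typical distance is a technique of El Karoui (2010). Gao & Shao (2023) and Yan & Zhang (2023) study the power of one MMD statistic in high dimension. The latter is the closest analysis to ours: it links the $k$th Taylor term to the $k$th moments, and our Lemma D.1 is a version of its Lemma 2. Held-out tests based on one witness were developed by Kübler et al. (2022) and Shekhar et al. (2022).

**Aggregated kernel tests.** Schrab et al. (2023) and Biggs et al. (2023) adapt to a good kernel within a collection. Chatterjee & Bhattacharya (2025) combine full-sample MMD statistics through a Mahalanobis distance. They report large gains in high-dimensional simulations, and their theory treats fixed dimension. Zhou et al. (2025) advocate kernels that are individually strong and weakly correlated. Theorems 2 and 3 show that neither property is necessary.

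**Cancellation and moment tests.** Cancelling leading terms with signed weights is Richardson extrapolation. Sricharan et al. (2013), among others, use it across smoothing parameters to remove bias. Here it removes variance, and the sample covariance supplies the weights. The rate $d^{k/2}$ is familiar from procedures designed for one moment order, such as the covariance test of Li & Chen (2012). It is also the threshold suggested by low-degree and sum-of-squares lower bounds for non-Gaussian component analysis (Dudeja & Hsu, 2024; Diakonikolas et al., 2024). Our contribution is that whitening ordinary witnesses reaches this rate, together with the exact rate for each smaller number of witnesses.

## B Proof of Theorem 1

**Notation.** Let $\Sigma$ be the average of the covariance matrices of $(\hat f_1,\dots,\hat f_m)^\top$ under $P$ and $Q$, given the fitting data. Thus $a^\top\Sigma a=N_2(\hat f_a)^2$. Let $S$ be the conditional mean of $\hat S$.

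Choose $L_0$ so that the first $L_0$ rows of $J$ have rank $m$. In (1), take $L=L_0+k+\lceil2A\rceil$, with $k=0$ under the null. Stochastic bounds involving a vector $a$ or $b$ are uniform in that vector.

By Assumption 1, the expected fraction of fitting pairs with $|w|>M$ is at most $C/M^2$. Markov's inequality then gives $\hat\tau=\tau+O_P(\sqrt d)$. Hence $t_0=1+O_P(\epsilon)$, and $\hat\epsilon\asymp\epsilon$ with probability tending to one.

**Outline.** The witnesses are nearly collinear, but the functions $g_1,\dots,g_L$ are uniformly linearly independent. This controls fourth moments over the whole span of the witnesses, which is enough for a central limit theorem after whitening.

*Proof of Theorem 1.* Under $H_0$, we have $h_l=0$ and $S=0$. Lemmas B.1 and B.2(b) verify the hypotheses of Lemma B.3 with $\omega_l=n^{-1/2}$. Part (b) of Lemma B.3 gives

$$\sqrt{n/2}\,\hat\Sigma^{-1/2}\hat S=(\hat\Sigma^{-1/2}\Sigma^{1/2})\,W_0\xrightarrow{d}N(0,I_m).\qquad\square$$

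### B.1 Technical lemmas

Assumptions 1 and 2 hold throughout this subsection.

**Lemma B.1.** *We have $N_4(\rho_a)+|\Delta(\rho_a)|=o_P(\|a\|\epsilon^{L_0+k}/n)$. For each $l$,*

$$N_4(g_l-h_l)=O_P(n^{-1/2}),\qquad \Delta(g_l)=\sigma_l+O_P\big(n^{-1/2}N_2(h_l)\big).$$

*Proof.* For $t_0\in[1/2,2]$ and every $t\ge0$, the Taylor remainder of $\psi_j$ is at most $C|t-t_0|^{L+1}$. This follows from smoothness when $|t-t_0|\le1/4$, and from the growth bound otherwise. The constant Taylor term integrates to zero against $\hat P-\hat Q$. Therefore

$$|\rho_a(z)|\le C\|a\|\,\hat\epsilon^{\,L+1}\int|w(z,x)|^{L+1}\,d(\hat P+\hat Q)(x).$$

By Jensen's inequality and Assumption 1, the integral is $O_P(1)$ in $L^4(P+Q)$. The first claim follows because $\epsilon^{L+1}=o(\epsilon^{L_0+k}/n)$.

For fixed $z$, the quantity $g_l(z)-h_l(z)$ is a difference of two centered averages. Its fourth moment is at most $Cn^{-2}\int w(z,x)^{4l}\,d(P+Q)(x)$. Integrating over $z$ proves the second claim.

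By symmetry of $w$, we have $\Delta(g_l)=\int h_l\,d(\hat P-\hat Q)$. This has mean $\sigma_l$ and variance $2N_2(h_l)^2/n$. □

**Lemma B.2.** *(a) For some $c>0$, $N_2(g_1)\ge cn^{-1/2}$ with probability tending to one.*

*(b) Under $H_0$ or Assumption 3, for all $b\in\mathbb R^L$,*

$$n^{-1/2}\|b\|\le O_P(1)\,N_2\Big(\sum_lb_lg_l\Big).$$

*Proof. Orthogonal projections.* Translate both laws so that the independent coordinates of $X$ are centered. Choose disjoint pairs $B_1,\dots,B_q$ of these coordinates, with $q=\lfloor d/4\rfloor$. Under Assumption 3, choose them among the coordinates of $\xi$.

Each pair has two coordinates, so there is a linear function $\zeta_i$ of $z_{B_i}$ with

$$\mathbb E\zeta_i(X)^2=1,\qquad \mathbb E\{\zeta_i(X)\|X_{B_i}\|^2\}=0.$$

The products $\zeta_I=\prod_{i\in I}\zeta_i$ over nonempty sets $I$ are centered and orthonormal in $L^2(P)$. Let $\Pi_l$ be the orthogonal projection onto the span of those with $|I|=l$. Then $\|\Pi_lf\|_{L^2(P)}\le\sqrt2\,N_2(f)$. Put

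$$y_i(x)=\mathbb E\{\zeta_i(X)\|X_{B_i}-x_{B_i}\|^2\}=-2\big\langle\mathbb E\{\zeta_i(X)X_{B_i}\},x_{B_i}\big\rangle .$$

Under $P$, the $y_i$ are independent and centered. Their variances are bounded away from zero, and their fourth moments are bounded.

Expand $w(X,x)^j$ over the pairs and the remaining block of coordinates. A term is orthogonal to $\zeta_I$ unless it involves every pair in $I$. Hence

$$\Pi_lg_j=0\quad(j<l),\qquad \|\Pi_lg_l\|_{L^2(P)}=l!\,\epsilon^l\,\|\hat P\phi-\hat Q\phi\|,$$

where $\phi=(\prod_{i\in I}y_i)_{|I|=l}$ and $\hat P\phi=\int\phi\,d\hat P$.

*A lower bound for each projection.* The coordinates of $\phi(X)$ are centered and uncorrelated, so

$$\mathbb E\|\phi(X)\|^2\asymp d^l,\qquad \mathbb E\|\phi(X)\|^4=O(d^{2l}),\qquad \mathbb E\langle\phi(X),\phi(X')\rangle^2=O(d^l).$$

Let $\hat P'$ be an independent copy of $\hat P$, and put $M=\|\hat P\phi-\hat P'\phi\|^2$. Separating diagonal and off-diagonal terms gives

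$$\mathbb EM\asymp d^l/n,\qquad \operatorname{Var}M=O(d^{2l}/n^3+d^l/n^2).$$

Thus $M/\mathbb EM\to1$ in probability. Conditioning on $\hat Q$ and using Jensen's inequality and the triangle inequality,

$$\mathbb P(\|\hat P\phi-\hat Q\phi\|\le t)^2\le\mathbb P(M\le4t^2).$$

Take $t^2=\mathbb EM/8$. It follows that $\|\Pi_lg_l\|_{L^2(P)}\ge cn^{-1/2}$ with probability tending to one. The case $l=1$ proves (a).

*Triangular inversion.* In both settings of (b), $\Pi_lh_j=0$. Under $H_0$ this holds because $h_j=0$. Under Assumption 3 it holds because $h_j$ is even in each coordinate of $\xi$. Lemma B.1 therefore gives $\|\Pi_lg_j\|_{L^2(P)}=O_P(n^{-1/2})$. Consequently,

$$cn^{-1/2}|b_l|\le\sqrt2\,N_2\Big(\sum_jb_jg_j\Big)+O_P(n^{-1/2})\sum_{j>l}|b_j|.$$

Downward induction from $l=L$ proves (b). □

**Lemma B.3.** *Let $\omega_l\ge n^{-1/2}$ be deterministic. Suppose that $N_4(g_l)=O_P(\omega_l)$ and that $\sum_l|b_l|\omega_l\le O_P(1)N_2(\sum_lb_lg_l)$ for all $b$. Put $B(a)=\sum_l|b_l(a)|\omega_l$.*

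*(a) We have $B(a)\le O_P(1)N_2(\hat f_a)$, $N_4(\hat f_a)\le O_P(1)B(a)$, and $\sqrt n\,|\Delta(\rho_a)|=o_P(B(a))$.*

*(b) With probability tending to one, $\Sigma$ and $\hat\Sigma$ are invertible, and $\hat\Sigma^{-1/2}\Sigma^{1/2}\xrightarrow{P}I_m$. Given the fitting data, the law of*

$$W_0=\sqrt{n/2}\,\Sigma^{-1/2}(\hat S-S)$$

*is within $o_P(1)$ of $N(0,I_m)$, uniformly over convex sets.*

*Proof.* By the choice of $L_0$ and because $t_0\to1$, we have $B(a)\ge c\|a\|\epsilon^{L_0}n^{-1/2}$ with probability tending to one. Lemma B.1 then gives $N_4(\rho_a)+\sqrt n|\Delta(\rho_a)|=o_P(B(a))$. Part (a) follows from (1).

Part (a) implies that $\Sigma\succ0$ with probability tending to one, and that $\sup_{a\ne0}N_4(\hat f_a)/N_2(\hat f_a)=O_P(1)$. Neither fact is affected by rescaling the witnesses. The centered witness vectors, multiplied by $\Sigma^{-1/2}$, therefore have conditional fourth moments $O_P(1)$.

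For independent centered vectors $\eta_i\in\mathbb R^m$ whose sum has identity covariance, Bentkus (2005) bounds the normal approximation error over convex sets by $Cm^{1/4}\sum_i\mathbb E\|\eta_i\|^3$. For $W_0$, this bound is $O_P(n^{-1/2})$. Chebyshev's inequality also gives

$$E:=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I_m=O_P(n^{-1/2}).$$

The last step is Lemma E.1 of Anonymous (2026), whose argument we recall. When $\|E\|_{\mathrm{op}}\le1/2$, the matrix $K=\hat\Sigma^{-1/2}\Sigma^{1/2}$ exists and satisfies

$$K^\top K=(I_m+E)^{-1},\qquad \hat\Sigma^{1/2}(K-I_m)+(K-I_m)\Sigma^{1/2}=-KE\,\Sigma^{1/2}.$$

Use an eigenbasis of $\hat\Sigma$ on the left and one of $\Sigma$ on the right. Each entry of $K-I_m$ is then the corresponding entry of $-KE$ times a number in $(0,1)$. Hence $\|K-I_m\|_{\mathrm F}\le\sqrt2\|E\|_{\mathrm F}$, whatever the condition number of $\Sigma$. □

## C Proofs of Theorems 2 and 3

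Let $a$ depend only on the fitting data. The conditional Chebyshev and Markov inequalities give

$$a^\top\hat S=\Delta(\hat f_a)+O_P\big(n^{-1/2}N_2(\hat f_a)\big),\qquad a^\top\hat\Sigma a=O_P\big(N_2(\hat f_a)^2\big).$$

By (2), both whitened tests are consistent if some such $a$ satisfies

$$\sqrt n\,|\Delta(\hat f_a)|/N_2(\hat f_a)\xrightarrow{P}\infty .\tag{5}$$

*Proof of Theorem 2.* Since order $k$ is isolated, there is a fixed $a$ with $\psi_a^{(l)}(1)=0$ for $1\le l<k$ and $\psi_a^{(k)}(1)=k!$. Because $t_0=1+O_P(\epsilon)$, we have $\psi_a^{(l)}(t_0)=O_P(\epsilon^{k-l})$ for $1\le l<k$. Thus $b_l(a)/\hat\epsilon^{\,k}$ is $O_P(1)$ for $l<k$, is $1+o_P(1)$ for $l=k$, and is $o_P(1)$ for $l>k$.

Lemma B.1, condition (3) and $n^{-1/2}=o(\theta)$ now give

$$\hat\epsilon^{-k}\Delta(\hat f_a)=\sigma_k+o_P(\theta^2),\qquad \hat\epsilon^{-k}N_2(\hat f_a)=O_P(\theta).$$

Since $|\sigma_k|\ge c\theta^2$ and $\sqrt n\,\theta\to\infty$, condition (5) holds. □

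*Proof of Theorem 3.* The polynomial $w(z,x)^l$ has total degree $2l$, and $P-Q$ annihilates polynomials of degree below $k$. Hence $h_l$ is constant for $l\le k/2$, and $\sigma_l=0$ for $l<k$. Together with (3), this gives, for every $l$,

$$\epsilon^{l-1}\sqrt n\,N_4(h_l)\le C(\epsilon^{k-1}n\theta^2)^{1/2}\to0,\qquad \epsilon^{l-1}n|\sigma_l|\le C\epsilon^{k-1}n\theta^2\to0 .$$

Under $H_0$, both left-hand sides are zero, so the argument below covers that case too.

Write $\hat f_j=\hat\epsilon\,\psi_j'(t_0)(g_1+r_j)$. The prefactor is negative with probability tending to one. By (1) and Lemma B.1,

$$N_4(g_1)=O_P(n^{-1/2}),\qquad N_4(r_j)=o_P(n^{-1/2}),\qquad \Delta(g_1+r_j)=o_P(1/n).$$

Lemma B.2(a) gives $N_2(g_1)\ge cn^{-1/2}$ with probability tending to one. Every entry of the averaged sample covariance matrix of $(g_1+r_j)_{j\le m}$ is therefore $N_2(g_1)^2\{1+o_P(1)\}$. This proves the claim about correlations.

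Let $\hat\Delta(g_1)$ be the testing-sample mean difference of $g_1$. The same bounds give

$$Z_j=-\sqrt{n/2}\ \frac{\hat\Delta(g_1)-\Delta(g_1)}{N_2(g_1)}+o_P(1).$$

The leading term does not depend on $j$. It is asymptotically $N(0,1)$ by the conditional Lyapunov theorem.

Finally, let $\mathcal R$ be the rejection set of a monotone rule, and put $u=\inf\{t:(t,\dots,t)\in\mathcal R\}\in[-\infty,\infty]$. Then

$$\{\min_jZ_j>u\}\subseteq\{(Z_1,\dots,Z_m)\in\mathcal R\}\subseteq\{\max_jZ_j\ge u\}.$$

Under either hypothesis, both outer events have probability $1-\Phi(u)+o(1)$, uniformly in $u$. Here $\Phi$ is the standard normal distribution function. □

## D Proof of Theorem 4

**Outline.** We first show that the fitting errors and the population witnesses cannot cancel each other. The best signal-to-noise ratio then depends only on which coefficients in (1) are set to zero.

*Proof of Theorem 4.* Assumption 1 follows from Rosenthal's inequality. Lemma D.2 gives (3) with $\theta=\epsilon^{k/2}=d^{-k/4}$.

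*The noise of a combination.* Put $\omega_l=n^{-1/2}+\epsilon^\iota\mathbb 1\{l\ge\nu\}$. Lemmas B.1 and D.2 give $N_4(g_l)=O_P(\omega_l)$. By Lemmas D.2(c), B.1 and B.2(b), in that order,

$$c\,\epsilon^\iota\sum_{l\ge\nu}|b_l|\le N_2\Big(\sum_lb_lh_l\Big)\le N_2\Big(\sum_lb_lg_l\Big)+O_P(n^{-1/2})\|b\|\le O_P(1)\,N_2\Big(\sum_lb_lg_l\Big).$$

Adding Lemma B.2(b) verifies the hypotheses of Lemma B.3.

*The signal of a combination.* We have $N_2(h_l)=O(\omega_l)$, and $\sigma_l=0$ for $l<k$. Lemmas B.1 and B.3(a) therefore give

$$\sqrt n\,\Delta(\hat f_a)=\sqrt n\sum_{l=k}^Lb_l(a)\sigma_l+O_P(B(a)).\tag{6}$$

For $l\le k$, put $\kappa_l=\sqrt n\,\epsilon^{2k}/(\epsilon^l\omega_l)$. If $l<\nu$, then $\kappa_l=n/d^{k-l/2}$. If $l\ge\nu$, then

$$\kappa_l\asymp\min\big\{n/d^{k-l/2},\ (n/d^{2k-l-\iota})^{1/2}\big\}.$$

Hence $\kappa_l\to\infty$ when $n/d^{e_l}\to\infty$, and $\kappa_l=O(1)$ when $n=O(d^{e_l})$. Since $\iota\ge k/2$, the number $e_k=k/2$ is strictly smaller than every other $e_l$.

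*Sufficiency.* Let $I$ index the $m'-1$ largest $e_l$, so that $k\notin I$. Let $a$ be the minimum-norm solution of

$$\psi_a^{(l)}(t_0)=0\quad(l\in I),\qquad \psi_a^{(k)}(t_0)=k!.$$

By the condition on $J$, this solution exists and is bounded with probability tending to one. Lemma D.2(b) gives $|\sum_{l\ge k}b_l(a)\sigma_l|\ge c\epsilon^{2k}$. Also $\omega_l=\omega_k$ for $l\ge k$, because $\nu\le k$. Hence

$$B(a)\le C\max_{l\le k,\ l\notin I}\epsilon^l\omega_l .$$

If $n/d^{e_{(m')}}\to\infty$, then $\kappa_l\to\infty$ for every $l\le k$ outside $I$. Equation (6) and Lemma B.3(a) yield (5).

*Necessity.* For (b), pass to a subsequence on which $n=O(d^{k/2})$. For every $a$,

$$\sqrt n\,\Big|\sum_{l\ge k}b_l(a)\sigma_l\Big|\le C\sqrt n\,\epsilon^k\sum_l|b_l(a)|\le Cn\epsilon^kB(a)=O(B(a)).$$

This also covers (a) when $m\ge k$.

For (a) with $m<k$, pass to a subsequence on which $n=O(d^{e_{(m)}})$. Let $I'$ index the $m$ largest $e_l$. The corresponding rows of $J$ form an invertible matrix, and $\kappa_l=O(1)$ for $l\in I'$. With probability tending to one, for every $a$,

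$$B(a)\ge c\|a\|\min_{l\in I'}\epsilon^l\omega_l\ge c'\|a\|\sqrt n\,\epsilon^{2k}\ge c''\sqrt n\,\Big|\sum_{l\ge k}b_l(a)\sigma_l\Big|.$$

In both cases, (6) and Lemma B.3(a) show that $\lambda=\sqrt{n/2}\,\Sigma^{-1/2}S$ satisfies

$$\|\lambda\|=\sup_{a\ne0}\frac{\sqrt{n/2}\,|\Delta(\hat f_a)|}{N_2(\hat f_a)}=O_P(1).$$

By Lemma B.3(b), there is a constant $\eta>0$ such that, outside an event of vanishing probability, both tests accept whenever $\|W_0+\lambda\|\le\eta$. Choose $M$ with $\mathbb P(\|\lambda\|\le M)\ge1/2$ for large $d$. The vector $\lambda$ depends only on the fitting data. The conditional normal approximation therefore bounds the acceptance probability from below by

$$\tfrac12\inf_{\|v\|\le M}\mathbb P(\|G+v\|\le\eta)-o(1).$$

This stays away from zero, so neither test is consistent. □

### D.1 Technical lemmas

**Lemma D.1.** *Let $\delta$ be the difference of two laws on a Euclidean space that have all moments finite and whose moments first differ at order $k$. Put $t_i=\iint\|u-v\|^{2i}\,d\delta(u)\,d\delta(v)$. Then $t_i=0$ for $i<k$, and*

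$$t_k=(-1)^k\sum_{0\le j\le k/2}\frac{2^{k-2j}\,k!}{j!\,j!\,(k-2j)!}\,\Big\|\int\|u\|^{2j}u^{\otimes(k-2j)}\,d\delta(u)\Big\|_{\mathrm F}^2\ne0 .$$

*Proof.* Expand $(\|u\|^2+\|v\|^2-2\langle u,v\rangle)^i$. The term $\|u\|^{2j}\|v\|^{2j'}\langle u,v\rangle^{i-j-j'}$ has degree $i+j-j'$ in $u$ and degree $i-j+j'$ in $v$. Its integral vanishes unless both degrees are at least $k$. This is impossible for $i<k$, and it forces $j=j'$ for $i=k$. The summand with $j=0$ is positive. □

**Lemma D.2.** *Under Assumption 3, the following hold for large $d$.*

*(a) We have $k/2\le\iota\le\nu\le k$. The function $h_l$ is constant for $l<\nu$, and $N_4(h_l)=O(\epsilon^\iota)$ for every $l$.*

*(b) We have $\sigma_l=0$ for $l<k$, $|\sigma_k|\asymp\epsilon^k$, and $\sigma_l=O(\epsilon^k)$ for every $l$.*

*(c) For all $b\in\mathbb R^L$, $N_2(\sum_lb_lh_l)\ge c\,\epsilon^\iota\sum_{l\ge\nu}|b_l|$.*

*Proof.* Apply Lemma D.1 with $\delta=P_0-Q_0$. Moment matching gives $p_i\equiv0$ for $2i<k$. Since $\int p_k\,d\delta=t_k\ne0$, the polynomial $p_k$ is not constant. These facts prove the inequalities in (a).

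Let $\xi',\xi''$ be independent copies of $\xi$, and put $R=\epsilon(\|\xi-\xi'\|^2-\tau)$. It has bounded moments, and its mean tends to zero. The binomial theorem gives

$$h_l(u,\xi)=\sum_{i=\iota}^l\binom li\epsilon^ip_i(u)\,\mathbb E(R^{l-i}\mid\xi),\qquad \sigma_l=\sum_{i=k}^l\binom li\epsilon^it_i\,\mathbb ER^{l-i}.$$

This proves the rest of (a) and all of (b).

For (c), we may assume that $b_l=0$ for $l<\nu$ and that $\sum_l|b_l|=1$. Up to an error $O(\epsilon)$ in $L^2(P)$, the function $\epsilon^{-\iota}\sum_lb_lh_l$ equals $p_\iota(u)F(\xi)$, where

$$F=\mathbb E\{\pi(R)\mid\xi\},\qquad \pi(t)=\sum_{l\ge\nu}b_l\binom l\iota t^{l-\iota}.$$

By independence,

$$\operatorname{Var}\{p_\iota(U)F\}=\operatorname{Var}\{p_\iota(U)\}\,\mathbb EF^2+\{\mathbb Ep_\iota(U)\}^2\operatorname{Var}F .\tag{7}$$

Suppose that (c) fails. Then (7) tends to zero along some sequence of dimensions and vectors $b$. Put $R'=\epsilon(\|\xi-\xi''\|^2-\tau)$. Pass to a subsequence on which $\pi\to\pi_\infty\ne0$ and the covariance matrix of $(R,R')$ converges.

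The covariance of $R$ and $R'$ is $d^{-1}\sum_i\operatorname{Var}(\xi_i^2)$, which is bounded away from zero. By the central limit theorem and the moment bounds, $(R,R')$ converges with all moments to $(G_0+G_1,G_0+G_2)$. Here the $G_i$ are independent centered Gaussians, $G_1$ and $G_2$ have the same law, and $\operatorname{Var}G_0>0$.

Since $\mathbb EF^2=\mathbb E\{\pi(R)\pi(R')\}$, the first two moments of $F$ converge to those of $\tilde\pi(G_0)$, where $\tilde\pi(t)=\mathbb E\pi_\infty(t+G_1)$. The polynomial $\tilde\pi$ has the same leading term as $\pi_\infty$.

If $p_\iota$ is not constant, then $\operatorname{Var}\{p_\iota(U)\}>0$ because $U$ has a density. The first term of (7) then has a positive limit. If $p_\iota$ is a nonzero constant, then $\nu=\iota+1$, so $\pi_\infty$ has degree at least one. The second term of (7) then has a positive limit. Both cases contradict the choice of the sequence. □

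## E Proofs of the Corollaries

*Proof of Corollary 1.* We have $\|\mu\|\le\theta d^{1/4}$, and both $\|D\|_{\mathrm F}$ and $|\operatorname{tr}D|$ are at most $\theta\sqrt d$. Since $\theta$ is bounded, Assumption 1 holds in an eigenbasis of $\Sigma_P$.

*Interpolation.* Let $P_t$ be the Gaussian law whose mean and covariance interpolate linearly from those of $Q$ to those of $P$. For a polynomial $F$,

$$\int F\,d(P-Q)=\int_0^1\!\!\int\mathcal D_+F\,dP_t\,dt,\qquad \mathcal D_\pm=\pm\mu^\top\nabla+\tfrac12\operatorname{tr}(D\nabla^2).$$

Regard $w$ as a function of $v=x-z$. Then $h_l$ is an average of $\mathcal D_+w^l$, and $\sigma_l$ is an average of $\mathcal D_-\mathcal D_+w^l$.

For independent $x\sim P_t$ and $z\sim P_{t'}$, the vector $v$ is Gaussian with mean $(t-t')\mu$, and its covariance has bounded operator norm. Thus, in every fixed $L^p$ and uniformly in $t,t'$,

$$w=O(1),\qquad u^\top v=O(d^{1/4}\|u\|),\qquad v^\top Mv=O(\sqrt d\,\|M\|_{\mathrm F})\tag{8}$$

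for deterministic vectors $u$ and matrices $M$.

*Upper bounds.* For a polynomial $\varphi$,

$$\mathcal D_\pm\varphi(w)=H_\pm\varphi'(w)+H_0\varphi''(w),\qquad H_\pm=\epsilon(\operatorname{tr}D\pm2\mu^\top v),\qquad H_0=2\epsilon^2v^\top Dv .$$

By (8), $H_\pm$ and $H_0$ are $O(\theta)$ in every $L^p$. Hence $N_4(h_l)=O(\theta)$.

For $H\in\{H_+,H_0\}$, the product rule gives

$$\mathcal D_-\{H\varphi(w)\}=H\,\mathcal D_-\varphi(w)+\varphi(w)\,\mathcal D_-H+2\epsilon\,\varphi'(w)\,v^\top D\nabla H .$$

The first term is $O(\theta^2)$. In the other two, $\mathcal D_-H$ and $\epsilon v^\top D\nabla H$ are fixed linear combinations of

$$\epsilon\|\mu\|^2,\qquad \epsilon^2\mu^\top Dv,\qquad \epsilon^2\|D\|_{\mathrm F}^2,\qquad \epsilon^3v^\top D^2v .$$

Each of these is $O(\theta^2)$ by (8). Hence $\sigma_l=O(\theta^2)$.

*The first two signals.* The same formulas give $\sigma_1=-2\epsilon\|\mu\|^2$ and

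$$\mathcal D_-\mathcal D_+w^2=\epsilon^2\{2(\operatorname{tr}D)^2+4\|D\|_{\mathrm F}^2\}-8\epsilon^2(\mu^\top v)^2-4\epsilon\|\mu\|^2w .$$

Therefore $\sigma_2=\epsilon^2\{2(\operatorname{tr}D)^2+4\|D\|_{\mathrm F}^2\}+O(\epsilon\|\mu\|^2)$.

Every subsequence has a further subsequence on which $\epsilon\|\mu\|^2/\theta^2$ converges. Condition (3) holds there with $k=1$ if the limit is positive, and with $k=2$ if it is zero. Both orders are isolated, so Theorem 2 gives consistency. When $\mu=0$, Theorem 3 applies with $k=2$. □

*Proof of Corollary 2.* The laws $P_0$ and $Q_0$ have the same mean and variance, so Assumption 1 follows from Rosenthal's inequality. We verify (3) with $\theta=s\epsilon^{k/2}$.

Replacing one coordinate at a time gives $P-Q=\sum_{i=1}^s\delta_i$. Here $\delta_i$ is a product measure with factor $P_0-Q_0$ in coordinate $i$ and with factor $P_0$ or $Q_0$ in each other coordinate.

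Expand $w^l$ in powers of $\epsilon(z_i-x_i)^2$. The rest of $w$ does not involve coordinate $i$ and has bounded moments. Integration against $\delta_i(dx)$ removes all powers below $k/2$. Summing over $i$ gives $N_4(h_l)=O(s\epsilon^{k/2})$.

Next consider $\iint w^l\,d\delta_i(x)\,d\delta_j(z)$. If $i=j$, only powers at least $k$ of $\epsilon(z_i-x_i)^2$ survive. If $i\ne j$, both $\epsilon(z_i-x_i)^2$ and $\epsilon(z_j-x_j)^2$ must appear with power at least $k/2$. In either case the integral is $O(\epsilon^k)$. Hence $\sigma_l=O(s^2\epsilon^k)$.

Finally, the moments of $P$ and $Q$ first differ at order $k$, and

$$\int\|x\|^k\,d(P-Q)=s\int x^k\,d(P_0-Q_0).$$

Apply Lemma D.1 to $P-Q$. It gives $\sigma_l=0$ for $l<k$, and its summand with $j=k/2$ gives $\sigma_k\ge c\,s^2\epsilon^k$. Theorems 2 and 3 complete the proof. □
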